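# Relative Neighborhood Graphs of Gaussian Mixtures Stay Sparse in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** All HDBSCAN* hierarchies with $mpts\le k$ can be extracted from one graph, the relative neighborhood graph $RNG^k$ of the mutual reachability distance. Classical bounds on the size of such graphs grow exponentially with the dimension, and $RNG^k$ has been expected to become dense as the dimension increases. We show that this never happens for Gaussian clusters. For $n$ points from a mixture of a bounded number of Gaussians and $k\le n^{1/10}$, the expected number of edges is at most $n^{6/5+o(1)}$, uniformly over the dimension, means, covariances and mixture weights. The exponent $6/5$ is optimal. The exact graph can be built from the distance matrix in $n^{11/5+o(1)}$ expected time. In contrast, the usual shortcut of testing an edge only against the nearest neighbors of its endpoints can leave $n^{28/15-o(1)}$ edges.

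## I. Introduction

HDBSCAN* [2] derives a hierarchy of density-based clusters from a minimum spanning tree (MST) whose edge weights depend on a parameter $mpts$. Araujo Neto, Sander, Campello and Nascimento [1] showed that a single graph, $RNG^k$, contains these trees for all $mpts\le k$. The cost of each further hierarchy is then governed by the number of edges of this graph.

In their experiments on clustered data, that number hardly changed between 2 and 128 dimensions. They nevertheless expected the graph to approach the complete graph eventually. Worst-case inputs do give a quadratic number of edges. This leaves a natural question: *if the data consist of clusters, and an adversary chooses the dimension and the position and shape of every cluster, how large can $RNG^k$ be?*

We answer this question for Gaussian clusters. Specifically, we show the following.

1. For $n$ points drawn from any $m$ Gaussians in any dimension,
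$$\mathbb E|RNG^k|\le\left(m^{4/5}n^{6/5}+m^{4/9}k^{8/9}n^{10/9}\right)e^{C\sqrt{\log n}},\tag{1}$$
where $C$ is an absolute constant. The first term dominates when $k\le n^{1/10}$.
2. A randomized scan builds the exact graph with an expected number of tests of order $n$ times this bound.
3. The exponent $6/5$ is attained by one spherical Gaussian. Thus no choice of a bounded number of shapes and overlaps gives a larger exponent.
4. The partially filtered graph RNG* of [1] does not inherit the bound.

Section II reviews earlier work and Section III fixes notation. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

The relative neighborhood graph (RNG) is due to Toussaint [3]; see [4] for a survey. When all distances are distinct, a packing argument bounds its degrees in $\mathbb R^d$ by $3^d$ (see, e.g., [6]). Devroye [5] obtained linear asymptotics for its expected size in fixed dimension, with a constant that grows exponentially in $d$. Neither result is informative once $d$ is a large multiple of $\log n$. We know of no earlier subquadratic bound that holds uniformly over dimensions and covariances, even for one Gaussian.

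Relatives of the RNG are used in nearest neighbor search. Ma et al. [7] give an $O(n^{2/3+\epsilon})$ degree bound for a directed supergraph of the RNG, using a pruning probability that depends on the dimension. Diwan et al. [8] bound the size of navigable graphs in high dimension.

If only the MSTs are needed, the later CORE-SG graph [9] suffices and has $O(nk)$ edges in every metric space. Our subject is the RNG itself, which has other uses. For instance, with distinct distances, the degree-one Vietoris–Rips barcode has $|RNG^1|-(n-1)$ bars [10] (see also [6]), so (1) bounds the size of that barcode too.

Our proofs use several known ideas. Lemma 2 is a version of Cramér's change of measure [13]. The variance refinement of the arithmetic–geometric mean inequality in Lemma 3 builds on Aldaz [14]. Theorem 1 uses the decomposition familiar from canonical correlation analysis. The lower bounds rest on the Gaussian approximation of high-dimensional distances that underlies the study of hubs [11], [12].

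## III. Background

### A. The RNG of the Mutual Reachability Distance

Let $X\subset\mathbb R^d$ consist of $n\ge2$ points with distinct pairwise distances, and let $1\le k\le n$. Write $N_k(p)$ for the $k$ points nearest to $p$, including $p$, and $\mathrm{core}_k(p)$ for the distance to the farthest of them. The mutual reachability distance is
$$mrd_k(a,b)=\max\{\mathrm{core}_k(a),\mathrm{core}_k(b),|a-b|\}.$$
A third point $c$ *blocks* the pair $(a,b)$ if $mrd_k(a,b)>\max\{mrd_k(a,c),mrd_k(b,c)\}$. The edges of $RNG^k$ are the unblocked pairs, and $|RNG^k|$ is their number. We reserve the word *lune* for the Euclidean region
$$lune(a,b)=\{c:\ |c-a|<|a-b|,\ |c-b|<|a-b|\}.$$

### B. Data Model and Tools

An *$m$-Gaussian dataset* consists of $n$ independent points, each having one of $m$ Gaussian laws with nonzero covariance. Conditioning on the labels reduces a sample from a mixture to this case.

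Distances are almost surely distinct, and all quantities we count depend only on their order. By adding $\epsilon I$ to the covariances and letting $\epsilon\to0$, we may therefore assume that they are positive definite. Constants in $O(\cdot)$ are absolute, and logarithms are natural.

We use three standard facts.

- **(F1)** [15] For independent standard normals $\xi_j$ and weights $\gamma_j\in[0,1]$, we have $|\sum\gamma_j(\xi_j^2-1)|\le2(L\sum\gamma_j^2)^{1/2}+2L$ except with probability $2e^{-L}$.
- **(F2)** [16] A nonzero, nonnegative quadratic polynomial $f$ of a Gaussian vector satisfies $\Pr(f\le\epsilon\,\mathbb Ef)=O(\sqrt\epsilon)$.
- **(F3)** (Gärtner–Ellis [13]) Suppose that $L_n\to\infty$ and $L_n^{-1}\log\mathbb Ee^{L_ns\cdot W_n}\to\Phi(s)$ for all $s$, with $\Phi$ finite and differentiable. Then $\liminf L_n^{-1}\log\Pr(W_n\in O)\ge-\inf_O\Phi^*$ for every open set $O$, where $\Phi^*$ is the Legendre transform.

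## IV. Approach

An edge is likely only if its lune has small probability under the clusters of both endpoints. We bound the number of such pairs by answering three questions.

1. How is $RNG^k$ related to lunes with few points?
2. When a lune has small probability, does some Chernoff bound from a short, fixed list certify this?
3. How often can such certificates hold for both clusters at once?

### A. From $RNG^k$ to Lunes

Let $R_j$ be the number of pairs whose lune contains fewer than $j$ data points.

**Lemma 1.** *For every integer $j\ge1$,*
$$\max\{R_1,\ n(k-1)/2\}\le|RNG^k|\le R_j+nk+nk^2/j.$$

*Proof.* As observed in [1], the right side of the blocking inequality is at least $\mathrm{core}_k(a)$ and $\mathrm{core}_k(b)$. Hence $c$ blocks $(a,b)$ exactly when $c\in lune(a,b)$ and the core distances of $a,b,c$ are all smaller than $|a-b|$.

Call a pair *short* if $a\in N_k(b)$ or $b\in N_k(a)$. There are between $n(k-1)/2$ and $nk$ short pairs. Short pairs and pairs with empty lunes are edges, which gives the lower bound.

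If an edge $(a,b)$ is not short, every data point $c$ in its lune has $\mathrm{core}_k(c)\ge|a-b|$, so $a,b\in N_k(c)$. There are at most $nk^2$ such triples. Thus at most $nk^2/j$ of these edges have $j$ or more points in their lunes. ∎

### B. Certificates for Small Lunes

For $x\in\{a,b\}$ put $F_x(c)=\frac12(|c-x|^2-|a-b|^2)$, so that the lune is $\{F_a<0,F_b<0\}$. For $\alpha,\beta>0$, its measure under $\mu$ is at most
$$Z_\mu(\alpha,\beta;a,b)=\int e^{-\alpha F_a-\beta F_b}\,d\mu .$$
We prove an approximate converse when $a$ is itself drawn from $\mu$.

**Lemma 2.** *Let $\mu,\mu'$ be Gaussians, and let $\delta=e^{-L}$ with $L$ larger than an absolute constant. There is a deterministic set $\Lambda\subset(0,\infty)^2$ of size $O(L^3)$ with the following property. For independent $a\sim\mu$ and $b\sim\mu'$, outside an event of probability $O(\delta)$,*
$$\mu(lune(a,b))\le\delta\quad\Longrightarrow\quad\min_{(\alpha,\beta)\in\Lambda}Z_\mu(\alpha,\beta;a,b)\le\delta\,e^{O(\sqrt L)}.$$

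*Proof.* Choose coordinates so that $\mu=N(0,\mathrm{diag}(s_j))$, and write $a_j=\sqrt{s_j}\,\xi_j$. The function $\omega(x)=\log(1+x)-x/(1+x)$ increases from $0$ to $\infty$ and is at least $\min(1,x)^2/8$. Define $\lambda^*$ by $\sum_j\omega(\lambda^*s_j)=6L$. Put $t_j=\min(1,\lambda^*s_j)$ and $S=\{j:t_j<1\}$. Then
$$\sum t_j^2\le48L,\qquad\lambda^*s_j\le e^{6L+1}t_j.\tag{2}$$
Let $V_x=\mathrm{Var}_\mu F_x=\sum_j(s_j^2/2+s_jx_j^2)$. Outside an event of probability $O(\delta)$, all of the following hold:

- (i) $2\delta\le\mu(F_b<0)\le1-\delta$;
- (ii) $\sum t_j^2\xi_j^2=O(L)$ and $|\sum_St_j(1-\xi_j^2)|=O(L)$;
- (iii) $\sum_Sa_jb_j\le(2L\sum_Ss_jb_j^2)^{1/2}$;
- (iv) $V_a$ and $V_b$ are within a factor $e^{O(L)}$ of their expectations.

Indeed, given $b$, the measure in (i) is uniformly distributed on $[0,1]$, and (iii) is a Gaussian tail bound. Item (ii) follows from (F1) and (2). Item (iv) follows from (F2) and Markov's inequality. Fix $a,b$ satisfying (i)–(iv) and $\mu(lune(a,b))\le\delta$.

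*1) Choosing a tilt.* By (i) and continuity, there is $\tau\ge0$ such that $F=F_a-\tau$ satisfies $\mu(F<0,F_b<0)=\delta$. Put
$$Y(\alpha,\beta)=\int e^{-\alpha F-\beta F_b}d\mu\ \ge\ \max\{\delta,\ Z_\mu(\alpha,\beta;a,b)\}.$$
Let $K=C_0\sqrt L$, where the constant $C_0$ is chosen below. We may assume $K\le L$.

Choose $\alpha,\beta>0$ to minimize $\log Y-K\log(\alpha\beta)$. A minimizer exists because $\{F<-\epsilon,F_b<-\epsilon\}$ has positive measure for some $\epsilon>0$, so $\log Y$ grows at least linearly in $\alpha+\beta$. For the tilted law $d\nu=Y^{-1}e^{-\alpha F-\beta F_b}d\mu$, stationarity gives
$$\mathbb E_\nu[\alpha F]=\mathbb E_\nu[\beta F_b]=-K.\tag{3}$$
The relative entropy of $\nu$ with respect to $\mu$ is therefore $2K-\log Y\le3L$.

Put $\lambda=\alpha+\beta$ and $u_j=1/(1+\lambda s_j)$. The law $\nu$ is Gaussian, with independent coordinates of variances $\tilde s_j=u_js_j$. Its relative entropy is at least $\frac12\sum\omega(\lambda s_j)$. Hence $\lambda\le\lambda^*$, and $\lambda\tilde s_j=1-u_j\le t_j$.

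*2) Bounding the variances.* Put $z_j=\beta\sqrt{\tilde s_j}(b_j-a_j)$ and $\kappa_j=\beta\tilde s_j\le t_j$. The $j$-th coordinate of $\nu$ has mean $a_j+\sqrt{\tilde s_j}(z_j-\sqrt{u_j}\xi_j)$. So (3) gives $\sum g_j=-2K$, where
$$g_j=-(2-\kappa_j)z_j^2+2(1-\kappa_j)\sqrt{u_j}\,z_j\xi_j+\kappa_j(1+u_j\xi_j^2).$$
For $j\notin S$ we have $t_j=1$, and so
$$g_j\le-z_j^2+2t_j|z_j\xi_j|+t_j^2(1+\xi_j^2).$$
For $j\in S$ we compare $g_j$ with
$$g_j^0=\beta(s_j-a_j^2+2a_jb_j)=\frac{\kappa_j}{u_j}(1+\xi_j^2)+\frac{2z_j\xi_j}{\sqrt{u_j}}.$$
Here $u_j\ge\frac12$, so $0\le(1-u_j+\kappa_ju_j)/\sqrt{u_j}\le3t_j$. It follows that
$$g_j\le g_j^0-z_j^2+6t_j|z_j\xi_j|.$$
For every $j$ we also have
$$\beta\sqrt{s_j}\,|b_j|\le|z_j|/\sqrt{u_j}+\lambda^*s_j|\xi_j|.\tag{4}$$
By (ii), (iii) and (4), $\sum_Sg_j^0\le O(L+\sqrt L|z|)$. Summing over $j$ and using Cauchy–Schwarz,
$$-2L\le-2K\le-|z|^2+O(L+\sqrt L|z|).$$
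Thus $|z|^2=O(L)$.

From the means and variances of $\nu$, both $\mathrm{Var}_\nu(\alpha F)$ and $\mathrm{Var}_\nu(\beta F_b)$ are at most
$$\sum_j\left[t_j^2/2+(|z_j|+t_j|\xi_j|)^2\right]\le C_1L,$$
where $C_1$ does not depend on $C_0$. Take $C_0=4\sqrt{C_1}$.

Let $A$ be the set on which both $\alpha F$ and $\beta F_b$ lie in $[-3K/2,-K/2]$. Chebyshev's inequality gives $\nu(A)\ge\frac12$. Consequently
$$\delta\ge\mu(A)\ge\tfrac12Ye^{-3K}\ge\tfrac12\delta^4.\tag{5}$$

*3) Rounding to a fixed list.* By (i), the sets $\{F\ge0\}$ and $\{F_b\ge0\}$ each have $\mu$-measure at least $\delta$. Comparing them with $A$ shows that $\alpha^2V_a$ and $\beta^2V_b$ are at least $\delta\mu(A)K^2/4\ge e^{-O(L)}$. By (2), (ii), (4) and $|z|^2=O(L)$, they are also at most $e^{O(L)}$.

By (iv), $\log\alpha$ and $\log\beta$ therefore lie in deterministic intervals of length $O(L)$. Let $\Lambda$ be the product of two geometric grids of ratio $1+L^{-1/2}$ covering the corresponding ranges. It has $O(L^3)$ elements.

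Round $(\alpha,\beta)$ up to $((1+\eta_1)\alpha,(1+\eta_2)\beta)\in\Lambda$, with $0\le\eta_i\le L^{-1/2}$. This multiplies $Y$ by $\mathbb E_\nu e^{-W}$, where $W=\eta_1\alpha F+\eta_2\beta F_b$ is a convex quadratic. Diagonalizing $W$ and using $\log(1+x)\ge x-x^2/2$ gives
$$\log\mathbb E_\nu e^{-W}\le-\mathbb E_\nu W+\tfrac12\mathrm{Var}_\nu W=O(1).$$
Since $Y\le2\delta e^{3K}$ by (5), the rounded pair is the required certificate. ∎

### C. A Determinant Inequality

The exponent comes from the following inequality for $2\times2$ determinants.

**Lemma 3.** *Let $p_1,p_2>0$ with $p_1+p_2=\frac45$. Let $\theta,B_1,B_2,r_1,r_2>0$ and $|\chi|\le1$. Put*
$$w_i=\theta+B_i,\quad w=w_1+w_2,\quad M_i=r_i+w_i,\quad N_i=p_ir_i+w_i.$$
*Then the quadratic form*
$$q(s,t)=M_1s^2+M_2t^2-2\chi w\,st+\frac{(\theta s+\chi B_1t)^2}{N_1}+\frac{(\theta t+\chi B_2s)^2}{N_2}$$
*has determinant at least $G=\prod_ir_i^{1-p_i}(N_i/p_i)^{p_i}$.*

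*Proof.* Put $\rho_i=p_ir_i$, $\ell_i=w_i/\rho_i$, $y_i=\ell_i/(1+\ell_i)$ and $h_i=1/p_i-1$. Define
$$J=1+p_1\ell_1+p_2\ell_2-(1+\ell_1)^{p_1}(1+\ell_2)^{p_2},$$
$$T=\tfrac12\left(1+\sqrt{\ell_1\ell_2}\right)+\tfrac54\left(\sqrt{\ell_1}-\sqrt{\ell_2}\right)^2.$$
Then $J\ge0$ by the arithmetic–geometric mean inequality, and $M_1M_2-G=w_1w_2+r_1r_2J$.

*1) Reduction to $\chi=1$.* Expanding the determinant gives
$$\begin{aligned}N_1N_2(\det q-G)={}&N_1N_2(w_1w_2+r_1r_2J)+\theta^2(M_1N_1+M_2N_2)+(\theta^2-\chi^2B_1B_2)^2\\&+\chi^2\left[M_1N_2B_1^2+M_2N_1B_2^2+2w\theta(B_1N_2+B_2N_1)-w^2N_1N_2\right].\end{aligned}$$
Write this as $f(v)=f_0+f_1v+f_2v^2$ with $v=\chi^2$. We have $f_0\ge N_1N_2w_1w_2\ge B_1^2B_2^2=f_2$. Hence $f(v)-vf(1)=(1-v)(f_0-vf_2)\ge0$, and it suffices to prove $f(1)\ge0$.

Substitute $N_i=\rho_i+w_i$ and $M_i=\rho_i/p_i+w_i$ in the terms not involving $J$. The part of degree zero in $\rho$ cancels, leaving $f(1)=N_1N_2r_1r_2J+\Omega_2+\Omega_1$, where
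$$\Omega_2=\theta^2\left(\frac{\rho_1^2}{p_1}+\frac{\rho_2^2}{p_2}\right)+\rho_1\rho_2\left(\frac{B_1^2}{p_1}+\frac{B_2^2}{p_2}+w_1w_2-w^2\right),$$
$$\Omega_1=\rho_1\left[h_1(\theta^2w_1+B_1^2w_2)-w_1w_2^2\right]+\rho_2\left[h_2(\theta^2w_2+B_2^2w_1)-w_2w_1^2\right].$$
Put $\Pi=\rho_1\rho_2w_1w_2$, so that $N_1N_2r_1r_2=\Pi/(p_1p_2y_1y_2)$. The claim follows from the three inequalities
$$\Omega_2\ge-\tfrac12\Pi,\qquad\Omega_1\ge(\tfrac12-T)\Pi,\qquad J\ge p_1p_2y_1y_2T,$$
which we prove in turn.

*2) The bound on $\Omega_2$.* Let $x=(p_1p_2)^{-1/2}\ge\frac52$ and $B=B_1+B_2$. Since $\rho_1^2/p_1+\rho_2^2/p_2\ge2x\rho_1\rho_2$,
$$\frac{\Omega_2+\Pi/2}{\rho_1\rho_2}\ge(2x-\tfrac52)\theta^2-\tfrac52\theta B+h_1B_1^2+h_2B_2^2-\tfrac12B_1B_2.$$
For fixed $B$, the minimum of the last three terms is
$$\frac{h_1h_2-1/16}{h_1+h_2+1/2}\,B^2=\frac{x^2/5+15/16}{4x^2/5-3/2}\,B^2.$$
The resulting form in $(\theta,B)$ is nonnegative because
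$$4(2x-\tfrac52)(\tfrac{x^2}5+\tfrac{15}{16})-\tfrac{25}4(\tfrac{4x^2}5-\tfrac32)=\tfrac x{10}(2x-5)(8x-15)\ge0.$$

*3) The bound on $\Omega_1$.* By Cauchy–Schwarz, $\theta^2w_1+B_1^2w_2\ge w_1^3w_2/w$, and symmetrically. Hence
$$\Omega_1/\Pi\ge h_1A_1+h_2A_2-\ell_1-\ell_2,\qquad A_1=\frac{\ell_2w_1^2}{ww_2},\quad A_2=\frac{\ell_1w_2^2}{ww_1}.$$
Write $w_1/w_2=e^{2\sigma}$, $\ell_1/\ell_2=e^{2\eta}$ and $\zeta=3\sigma-\eta$. Cauchy–Schwarz gives $A_1/p_1+A_2/p_2\ge\frac54(\sqrt{A_1}+\sqrt{A_2})^2$, so
$$h_1A_1+h_2A_2\ge\tfrac14(A_1+A_2)+\tfrac52\sqrt{A_1A_2}=\sqrt{\ell_1\ell_2}\,\frac{\cosh\zeta+5}{4\cosh\sigma}.$$
Now $\sigma^2=(\zeta+\eta)^2/9\le\zeta^2/6+\eta^2/3$, and $v\mapsto\cosh\sqrt v$ is convex and increasing. Therefore $6\cosh\sigma\le\cosh\zeta+2\cosh\eta+3$, and the last fraction is at least $\frac32-\frac12(\cosh\eta-1)$. This gives
$$h_1A_1+h_2A_2\ge2\sqrt{\ell_1\ell_2}-\tfrac14(\ell_1+\ell_2),$$
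and hence $\Omega_1/\Pi\ge\frac12-T$.

*4) The bound on $J$.* Put $s_i=\sqrt{1+\ell_i}$. Let $\xi$ take the values $0,\log s_1,\log s_2$ with probabilities $\frac15,p_1,p_2$. Since $\xi\ge0$ and $e^v-v^2/2$ is convex for $v\ge0$,
$$J=\mathrm{Var}(e^\xi)+(\mathbb Ee^\xi-e^{\mathbb E\xi})(\mathbb Ee^\xi+e^{\mathbb E\xi})\ge\mathrm{Var}(e^\xi)+\mathrm{Var}(\xi).$$
A variable taking values $0,v_1,v_2$ with these probabilities has variance
$$p_1p_2(v_1-v_2)^2+\tfrac15(p_1v_1^2+p_2v_2^2)\ge p_1p_2\left[v_1v_2+\tfrac54(v_1-v_2)^2\right],$$
again by Cauchy–Schwarz. Apply this to $e^\xi-1$ and to $\xi$, and use $\log s_i\ge(s_i-1)/s_i$. We obtain
$$\frac J{p_1p_2}\ge\tfrac54(s_1-s_2)^2+(s_1-1)(s_2-1)\left(1+\frac1{s_1s_2}\right).$$
For the first term,
$$(s_1-s_2)^2=\left(\frac{\sqrt{\ell_1}+\sqrt{\ell_2}}{s_1+s_2}\right)^2(\sqrt{\ell_1}-\sqrt{\ell_2})^2\ge\min(y_1,y_2)(\sqrt{\ell_1}-\sqrt{\ell_2})^2,$$
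and $\min(y_1,y_2)\ge y_1y_2$. The second term equals
$$y_1y_2s_1s_2\,\frac{s_1s_2+1}{(s_1+1)(s_2+1)}\ge\tfrac12y_1y_2s_1s_2\ge\tfrac12y_1y_2\left(1+\sqrt{\ell_1\ell_2}\right).$$
Adding the two bounds gives $J\ge p_1p_2y_1y_2T$. ∎

### D. Certificates Are Rare

For endpoints from different clusters, one cluster alone may give very little mass to almost every lune. We therefore weigh the two clusters against each other, with weights determined by the certificates.

**Theorem 1.** *Let $a\sim\mu_1$ and $b\sim\mu_2$ be independent Gaussian vectors, and let $\alpha_i,\beta_i>0$. Define $p_1,p_2$ by $p_1+p_2=\frac45$ and $p_1\alpha_1=p_2\alpha_2$. Then*
$$\mathbb E\left[Z_{\mu_1}(\alpha_1,\beta_1;a,b)^{-p_1}\,Z_{\mu_2}(\alpha_2,\beta_2;b,a)^{-p_2}\right]\le1.$$

*Proof.* Let $\mu_i$ have mean $o_i$ and inverse covariance $P_i$, and write $|v|_P^2=v^TPv$. Put $\lambda_i=\alpha_i+\beta_i$, $\theta=p_i\alpha_i$, $B_i=p_i\beta_i$ and $w=p_1\lambda_1+p_2\lambda_2$.

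Evaluating the Gaussian integrals that define $Z$, the expectation equals $(2\pi)^{-d}\sqrt\Gamma\iint e^{-Q/2}\,da\,db$, where
$$\Gamma=\prod_i(\det P_i)^{1-p_i}\det(P_i+\lambda_iI)^{p_i}$$
and
$$\begin{aligned}Q(a,b)={}&|a-o_1|_{P_1}^2+|b-o_2|_{P_2}^2+w|a-b|^2\\&-p_1\min_c\left\{|c-o_1|_{P_1}^2+\alpha_1|c-a|^2+\beta_1|c-b|^2\right\}\\&-p_2\min_c\left\{|c-o_2|_{P_2}^2+\alpha_2|c-b|^2+\beta_2|c-a|^2\right\}.\end{aligned}$$
Taking $c=a$ in the first minimum and $c=b$ in the second shows that
$$Q\ge(1-p_1)|a-o_1|_{P_1}^2+(1-p_2)|b-o_2|_{P_2}^2.\tag{6}$$
So $Q\ge0$, and its homogeneous part $Q_0$, obtained by setting $o_1=o_2=0$, is positive definite. The expectation is thus at most $\sqrt{\Gamma/\det Q_0}$. It remains to show that $\det Q_0\ge\Gamma$.

The matrices $P_1$ and $P_2$ need not commute, so we use separate bases for $a$ and $b$. Let $Q_{11},Q_{12},Q_{22}$ be the blocks of $Q_0$. A singular value decomposition of $Q_{11}^{-1/2}Q_{12}Q_{22}^{-1/2}$ gives invertible matrices $E_1,E_2$ for which every $E_i^TQ_{ii'}E_{i'}$ is diagonal. Scale their respective columns $x_j$ and $y_j$ to unit Euclidean length. With $q_j(s,t)=Q_0(sx_j,ty_j)$, we have
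$$\det Q_0\,(\det E_1)^2(\det E_2)^2=\prod_j\det q_j.\tag{7}$$

In $q_j$, restrict $c$ to multiples of $x_j$ in the first minimum and to multiples of $y_j$ in the second. This can only decrease the form, and it stays positive definite by the argument for (6). The restricted form is exactly the form $q$ of Lemma 3, with
$$r_1=x_j^TP_1x_j,\qquad r_2=y_j^TP_2y_j,\qquad\chi=x_j\cdot y_j.$$
Hence
$$\det q_j\ge\left(|x_j|^2_{P_1}\right)^{1-p_1}\left(|x_j|^2_{P_1+\lambda_1I}\right)^{p_1}\left(|y_j|^2_{P_2}\right)^{1-p_2}\left(|y_j|^2_{P_2+\lambda_2I}\right)^{p_2}.$$
For positive definite $P$, Hadamard's inequality gives $\prod_j|x_j|_P^2\ge\det P\,(\det E_1)^2$, and likewise for the $y_j$. Multiplying over $j$ and using (7) yields $\det Q_0\ge\Gamma$. ∎

### E. One Bound for All Dimensions

**Theorem 2.** *For independent Gaussian vectors $a\sim\mu_1$ and $b\sim\mu_2$ in any dimension, and $0<\delta\le\frac12$,*
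$$\Pr\left[\mu_1(lune(a,b))\le\delta\ \text{ and }\ \mu_2(lune(a,b))\le\delta\right]\le\delta^{4/5}e^{O(\sqrt{\log(1/\delta)})}.$$

*Proof.* We may assume that $L=\log(1/\delta)$ is large. Apply Lemma 2 to $(\mu_1,\mu_2)$ and to $(\mu_2,\mu_1)$. Outside probability $O(\delta)$, the event implies that both values of $Z$ in Theorem 1 are at most $\delta'=\delta e^{O(\sqrt L)}$, for one of $O(L^6)$ deterministic choices of parameters. By Theorem 1 and Markov's inequality, each choice has probability at most $(\delta')^{4/5}$. A union bound finishes the proof. ∎

**Theorem 3.** *Every $m$-Gaussian dataset satisfies (1) for all $1\le k\le n$. Moreover, for every integer $j\ge1$,*
$$\mathbb ER_j\le(mj)^{4/5}n^{6/5}e^{O(\sqrt{\log n})}.\tag{8}$$

*Proof.* Consider a pair of points from clusters of sizes $n_i\ge n_{i'}$, allowing $i=i'$. Put $\delta=32j\log n/n_{i'}$.

Suppose first that $\delta\le\frac12$. Each of the two clusters then has at least $n_{i'}/2$ further points. If either cluster gives the lune mass greater than $\delta$, the conditional expected number of points in the lune is at least $16j\log n$. By Chernoff's bound, there are fewer than $j$ with probability at most $n^{-2}$.

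By Theorem 2, the pair therefore contributes to $R_j$ with probability at most $(j/n_{i'})^{4/5}e^{O(\sqrt{\log n})}$. This also holds trivially when $\delta>\frac12$. Summing over pairs proves (8), because
$$\sum_{i,i'}n_in_{i'}^{1/5}\le m^{4/5}n^{6/5}.$$
To obtain (1), apply Lemma 1 with $j=\lceil(k^{10}/(m^4n))^{1/9}\rceil$, and note that $nk\le k^{8/9}n^{10/9}$. ∎

### F. RNG Computation

Given the distance matrix, compute the core distances by selection in $O(n^2)$ time and keep all short pairs. For each other pair, scan the remaining points in uniformly random order, stopping at the first blocker. The pairs without a blocker complete $RNG^k$.

**Corollary 1.** *On an $m$-Gaussian dataset, the expected time is $O(n)$ times the right side of (1). For bounded $m$ and $k\le n^{1/10}$, this is $n^{11/5+o(1)}$.*

*Proof.* Consider a pair that is not short, with $v$ points in its lune. If at least $v/2$ of them block it, its expected cost is $O(n/(v+1))$. Grouping such pairs by powers of two gives total expected cost $O(n\sum_{i\ge0}2^{-i}\,\mathbb ER_{2^{i+1}})$. By (8), this is bounded by a convergent geometric series of the required order.

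Each remaining pair accounts for more than $v/2$ of the triples counted in Lemma 1. There are thus at most $R_j+2nk^2/j$ such pairs, each costing $O(n)$. Choose $j$ as in Theorem 3. ∎

## V. Lower Bounds

We now examine how tight these bounds are. In the first two subsections, the data are drawn from $\mu=N(0,I_d)$, with $L=\log n$ and $d/L\to\infty$.

### A. Effect of Dimensionality

**Theorem 4.** *For every $k$, $\mathbb E|RNG^k|\ge n^{6/5-o(1)}$.*

*Proof.* Put $U_x(c)=(|c|^2-2x\cdot c-d)/\sqrt{dL}$ and $\epsilon=\sqrt{L/d}$. Then
$$lune(a,b)=\{c:\ U_a(c)<U_a(b),\ U_b(c)<U_b(a)\}.$$
Call $(a,b)$ *regular* if $|a|^2-d$, $|b|^2-d$ and $a\cdot b$ are at most $d^{3/4}L^{1/4}$ in absolute value. By (F1), this fails with probability $n^{-\omega(1)}$.

For fixed real $s,t$, Gaussian integration gives
$$\mathbb Ee^{-L(sU_a(b)+tU_b(a))}=\frac{e^{\epsilon d(s+t)}}{\left[(1+2\epsilon s)(1+2\epsilon t)-4\epsilon^2(s+t)^2\right]^{d/2}}=n^{3s^2+4st+3t^2+o(1)}.$$
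For $x>0$, let $\mathcal A_x$ be the event that $(a,b)$ is regular and $U_a(b),U_b(a)<-x$. By (F3),
$$\Pr(\mathcal A_x)\ge n^{-x^2/10-o(1)}.\tag{9}$$
Similarly, uniformly over regular pairs,
$$\int e^{-L(sU_a+tU_b)}d\mu=\frac{e^{\epsilon d(s+t)}}{(1+2\epsilon(s+t))^{d/2}}\exp\frac{2\epsilon^2|sa+tb|^2}{1+2\epsilon(s+t)}=n^{3s^2+2st+3t^2+o(1)}.\tag{10}$$
On $\mathcal A_x$, Markov's inequality with $s=t=x/8$ gives $\mu(lune(a,b))\le n^{-x^2/8+o(1)}$. If $x^2>8$, the lune is therefore empty with conditional probability $1-o(1)$. Sum over pairs, use (9) and Lemma 1, and let $x^2$ decrease to $8$. ∎

### B. Effect of Partial Filtering

The graph RNG* of [1] is obtained from a set of candidate edges by testing each candidate $(a,b)$ only against $N_k(a)\cup N_k(b)$.

**Theorem 5.** *If $k=n^{o(1)}$, the expected number of pairs passing this test is at least $n^{28/15-o(1)}$.*

*Proof.* Fix $x>2/\sqrt3$. Choose $u<\sqrt{12}$ close enough to $\sqrt{12}$ that $u^2+(x-u/3)^2>12$. Condition on a pair in $\mathcal A_x$.

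The set $\{U_a<-u\}$ is a ball centered at $a$. By (10) and (F3), applied along any sequence of regular pairs, its measure is at least $n^{-u^2/12-o(1)}$. With probability $1-o(1)$ it contains at least $k$ data points, and hence contains $N_k(a)$.

Now use (10) with $s=u/6$ and $t=(x-u/3)/6$. The intersection of this ball with the lune has measure at most
$$n^{-[u^2+(x-u/3)^2]/12+o(1)}=o(1/n).$$
Thus, with probability $1-o(1)$, no point of $N_k(a)$ blocks the pair. The same holds for $N_k(b)$. Use (9) and let $x^2$ decrease to $4/3$, which gives the exponent $2-2/15$. ∎

In this regime the candidate stage of [1] removes no pairs. Except with probability $n^{-\omega(1)}$, all distances are $(1+o(1))\sqrt{2d}$. The midpoint of two data points is then at distance $(\sqrt3/2+o(1))\sqrt{2d}$ from every third point. So a ball enclosing two points is never separated from a third by its own diameter, and the ball-based decomposition of [1] consists of singleton pairs. Theorem 5 therefore applies to RNG* itself.

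### C. Effect of $k$ and $m$

For bounded $m$ and $k\le n^{1/10}$, Theorems 3 and 4 show that the largest possible expected size, over all dimensions and Gaussian clusters, is $n^{6/5+o(1)}$. For larger $k$, our lower bound is $(n^{6/5}+nk)\,n^{-o(1)}$. It differs from (1) by a factor of at most $n^{4/45+o(1)}$, and we have not closed this gap.

The exponent of $m$ in the first term of (1) cannot be lowered. Split the vertices of a regular simplex into two halves. Perturb them so that every distance between the halves is smaller than every distance within a half, and place a sufficiently narrow Gaussian at each vertex. Then $m=n$, and with high probability all $\lfloor n^2/4\rfloor$ crossing pairs are edges.

## VI. Conclusion

For data made of a bounded number of Gaussian clusters and $k\le n^{1/10}$, increasing the dimension cannot raise the expected average degree of $RNG^k$ above $n^{1/5+o(1)}$, and this exponent is attained. The guarantee depends on exact filtering: with nearest neighbor filtering alone, the average degree can reach $n^{13/15-o(1)}$.

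These results are asymptotic, and we have not optimized the constant in (1) or compared it with experiments. It remains open whether the second term of (1) can be replaced by $nk$ for bounded $m$, and whether a dimension-free subquadratic bound holds for all log-concave clusters.
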